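# The Worst-Case Number of Significant Components in Iterative Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Filtering (IF) splits a signal into oscillatory components called IMFs. Cicone and Zhou proved, for a particular choice of the filter lengths, that only finitely many IMFs exceed an amplitude $\eta$ when the Fourier transform of the signal is bounded and supported in a band $0<b\le|\xi|\le B$. We determine how many there can be.

Let the filter be the self-convolution of a filter of bounded variation, let each inner loop take at most $N$ steps, and let the filter lengths be arbitrary. If a bounded signal has spectrum in the band and amplitude at most $\rho\eta$, with $\rho\ge1$, then the number of such IMFs is
$$O\!\left(\rho\Big(1+\log\frac Bb\Big)\sqrt{NL}\,\log\frac{eN}{L}\right),\qquad L=\min\{N,\ 8\log(e\rho\log(eN))\}.$$
For $B\ge 8b$ and $\rho$ above a constant, suitable signals and lengths attain this order for every filter with a regular main lobe, including the triangular one. We also characterize the bounded signals for which the number is always finite. For periodic vectors and unimodal discrete filters we obtain a bound logarithmic in the number of samples.

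## 1 Introduction

Measured signals seldom keep the same frequency content over time. The Empirical Mode Decomposition (EMD) of Huang et al. [9] handles them by repeatedly subtracting a local mean, and so produces simple oscillatory components, the Intrinsic Mode Functions (IMFs). Lin, Wang and Zhou [11] proposed computing the local mean by a convolution. The resulting method is Iterative Filtering (IF). Its inner loop extracts one IMF, and its outer loop repeats the extraction on the remainder.

The inner loop has been studied in [4, 8], for bounded sequences in [14], and for the separation of two tones in [5]. Less is known about the outer loop. Cicone and Zhou [6, Theorem 3] proved that finitely many IMFs are *significant*, that is, larger than $\eta$ in the maximum norm, when $\widehat s$ is bounded and supported in a band $0<b\le|\xi|\le B$. Their proof places the first zero of each filter's transform at the top of the part of the band not yet treated, and the theorem gives no explicit count. Barbe et al. [1] enforce termination by not letting the filter length decrease. Cicone, Li and Zhou [3, Theorem 2] showed that IF conserves the $L^1$ norm of the Fourier transform. Their argument gives at once, for arbitrary filter lengths, at most
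$$\|\widehat s\|_1/\eta \tag{1}$$
significant IMFs. This is the best general bound we know of.

The bound (1) is not controlled by the amplitude of the signal. It grows with the duration of a chirp or of a noise sample, and it says nothing when $\widehat s$ is not a finite measure. For $n$ samples of amplitude one it can be of order $\sqrt n/\eta$, whereas experiments with EMD suggest that the number of components is logarithmic in $n$ [7].

In this work we count the significant IMFs of bounded signals. We assume that the filter is the self-convolution of a filter of bounded variation and that each inner loop takes at most $N$ steps. Our main result is the bound displayed in the abstract (Theorem 2). It needs no integrability of $\widehat s$ and holds for every way of choosing the lengths. For $B\ge8b$, large enough $\rho$ and filters with a regular main lobe, it is optimal in $\rho$, $B/b$ and $N$ simultaneously, logarithmic factors included (Theorem 3). We then remove the band restriction. For each individual signal we find the order of the worst-case count as $\eta\to0$ (Theorem 4). We also show that the count is always finite exactly when the signal has a uniform mean (Theorem 5).

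Maximum norm estimates for the powers of one convolution operator are classical [2, 13]. The difficulty here is that IF multiplies arbitrarily many different operators, at unrelated scales. We control their products by combining the chain rule for Fisher information (see [15]) with a Sturm comparison. We then pass to the kernels by the dyadic argument of Bernstein and Zygmund [10, Section I.6].

The paper proceeds as follows. Section 2 treats the inner and the outer loop in the continuous setting, and Section 3 treats sampled signals. Section 4 gives a spectral choice of the lengths for which the total number of IMFs of a band-limited signal is logarithmic in $1/\eta$.

## 2 IF algorithm in the continuous setting

**Definition 1.** A *filter* is a nonnegative even function $h$ of integral one, supported in a compact interval and continuous on it. It has a *regular main lobe* if $\widehat h$ has a first positive zero $t_1$ and $d\widehat h/dt<0$ on $(0,t_1]$.

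Here $\widehat h(t)=\int h(x)e^{-2\pi ixt}dx$. We fix a filter $h$ and put $w=h*h$. **Except in Corollary 1, $h$ has bounded variation on $\mathbb R$.** This holds if $h$ is unimodal, or Lipschitz on its support. The box filter, for which $w$ is triangular, has bounded variation and a regular main lobe.

Let $W_l$ be the convolution with $w_l=l^{-1}w(\cdot/l)$. As in [6], the length $l$ stays fixed during each inner loop.

> **Algorithm 1 (IF).** Set $r_0=s$. For $k=1,2,\dots$, while $r_{k-1}$ has at least two extrema:
> 1. choose a length $l_k>0$;
> 2. apply $I-W_{l_k}$ to $r_{k-1}$ until the stopping criterion holds, say $N_k\ge1$ times;
> 3. set $\mathrm{IMF}_k=(I-W_{l_k})^{N_k}r_{k-1}$ and $r_k=r_{k-1}-\mathrm{IMF}_k$.

**Definition 2.** An *$N$-run* is any finite or infinite sequence of pairs $(l_k,N_k)$ with $l_k>0$ and $1\le N_k\le N$. For a real signal $s\in L^\infty(\mathbb R)$ it defines $\mathrm{IMF}_k$ and $r_k$ by step 3. We write
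$$M(\eta)=\#\{k:\|\mathrm{IMF}_k\|_\infty>\eta\}.$$

The test on the extrema can only truncate a run. Upper bounds for all runs therefore apply to Algorithm 1 with any rule for the lengths, however it depends on the signal. The final remainder, if counted, adds one to $M(\eta)$.

A bound $N$ is supplied by a cap on the iterations or by the stopping criterion. For $s\in L^2$, the criterion of [6, Theorem 2] with tolerance $\delta$ is met within $\lceil\|s\|_2/(e\delta)\rceil$ steps. Theorem 1 below gives a bound for $s\in L^\infty$.

Throughout, $C$ and $c$ are positive constants that depend only on $h$ and on fixed cutoff functions, and $\asymp$ means equality up to such constants. We put $\lambda=\log(eN)$. The *spectrum* of $s$ is the support of its distributional Fourier transform.

### 2.1 Estimates for the multipliers

If $g$ is the Fourier transform of a finite measure, $g(D)$ denotes convolution with that measure and $\|g\|_*$ its total variation norm. This norm is submultiplicative and invariant under dilations. It dominates both $\sup|g|$ and the norm of $g(D)$ on $L^\infty$.

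All our multipliers are even. We regard them as functions of $y=\log|\xi|$. Primes, intervals and supports refer to this variable unless stated otherwise. Put
$$H(z)=\widehat h(e^z),\qquad v=-\log(1-H^2),\qquad u_k(y)=N_k\,v(y+\log l_k),$$
$$p_k=e^{-u_k},\qquad P_k=\prod_{j\le k}(1-p_j),\qquad m_k=p_kP_{k-1}.$$
Then $\mathrm{IMF}_k=m_k(D)s$, $r_k=P_k(D)s$ and $\sum_{j\le k}m_j=1-P_k$, as observed in [3].

**Lemma 1.** *There is $z_0\in\mathbb R$ such that:*

- *(a) $|v'|\le C\min(1,\sqrt v)$ and $|v''|\le C$;*
- *(b) $e^{-v(z)}\le Ce^{2z}$ for all $z$, and $v(z)\le Ce^{-2z}$ for $z\ge z_0$;*
- *(c) $-v'\ge1$ on $(-\infty,z_0]$;*
- *(d) if $h$ has a regular main lobe, then $-v'\ge c\min(1,\sqrt v)$ on $(-\infty,\log t_1)$.*

*Proof.* The functions $h$, $xh$ and $x^2h$ have bounded variation and compact support. Hence $\widehat h$ and its first two derivatives are $O(1/(1+|t|))$. Moreover $\widehat h$ is even and analytic, $|\widehat h(t)|<1$ for $t\neq0$, and $1-\widehat h(t)^2=\sigma t^2+O(t^4)$ with $\sigma>0$. With $t=e^z$ this gives
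$$1-H^2\asymp\min(1,t^2),\quad |H|\le\frac C{1+t},\quad |H'|\le C\min(1,t^2),\quad |H''|\le C\min(t,t^2). \tag{2}$$
Now (a) and (b) follow from $H^2\le\min(1,v)$ and
$$v'=\frac{2HH'}{1-H^2},\qquad v''=\frac{2H'^2+2HH''}{1-H^2}+\frac{4H^2H'^2}{(1-H^2)^2}.$$
Since $v'\to-2$ as $z\to-\infty$, we get (c). For (d), on $[z_0,\log t_1]$ we have $-H'\ge c$ and $H^2=1-e^{-v}\ge\frac12\min(1,v)$. ∎

Consequently, in every $N$-run,
$$|u_k'|\le C\min(N,\sqrt{Nu_k}),\qquad |u_k''|\le CN,\qquad \sqrt{u_k}\ \text{ is } C\sqrt N\text{-Lipschitz}. \tag{3}$$
For a compact interval $I$ define
$$[g]_I=\sup_I|g|+\int_I|g'|\,dy+\frac1N\sup_I|g'|,\qquad \pi_{k,I}=\min_Ip_k,\qquad \Pi_{k,I}=\prod_{j\le k}(1-\pi_{j,I}).$$
Note that $[fg]_I\le[f]_I[g]_I$. The next lemma is the key estimate. Its constants do not depend on the number of factors.

**Lemma 2.** *In every $N$-run,*
$$|P_k'|\le CN\sqrt{P_k(1-P_k)}. \tag{4}$$
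*If $|I|\le N^{-1/2}$, then $[P_k]_I\le C\,\Pi_{k,I}^{1/2}$.*

*Proof.* By continuity it suffices to prove (4) away from the isolated points where some $p_j$ equals $1$. Expanding the squares gives
$$\frac{m_j'^2}{m_j}+\frac{P_j'^2}{P_j}=\frac{P_{j-1}'^2}{P_{j-1}}+m_j\frac{u_j'^2}{1-p_j}.$$
This is the chain rule for the Fisher information of the first success in independent trials with probabilities $p_j$. By (3), $u_j'^2/(1-p_j)\le CN\min(N,1+u_j)$. Summing over $j$ we obtain
$$P_k'^2\le CN\,P_k\sum_{j\le k}m_j\min(N,1+u_j), \tag{5}$$
which implies (4).

For the second claim write $P_k=QR$, where $Q$ collects the factors with $\min_Iu_j\le1$. Write $\Pi_{k,I}=\Pi_Q\Pi_R$ accordingly, so that $Q\le\Pi_Q$ and $R\le\Pi_R$ on $I$. Both $Q$ and $R$ are themselves products coming from $N$-runs.

For the factors of $Q$, (3) gives $u_j\le C$ on $I$. So (5) yields $|Q'|\le C\sqrt{NQ}$ there, and $[Q]_I\le C\Pi_Q^{1/2}$.

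Next, $R=e^{-F}$, where $F=\sum f(u_j)$ and $f(u)=-\log(1-e^{-u})$. The function $f$ is convex, and $|f'(u)|\le2f(u)$ for $u\ge1$. Thus (3) gives $F''\ge-\omega^2F$ on $I$, with $\omega=C\sqrt N$.

Cut $I$ into at most $C$ intervals of length at most $1/\omega$. On one of them, with midpoint $y_0$, put $\phi=\cos(\omega(y-y_0))\ge\frac12$ and $Z=F/\phi\ge0$. Then
$$(\phi^2Z')'=\phi\,(F''+\omega^2F)\ge0,$$
so $Z'$ changes sign at most once. Since
$$|R'|=|F'|e^{-F}\le\Pi_R^{1/2}\,(|Z'|+\omega Z)\,e^{-Z/4},$$
the integral of $|R'|$ over this subinterval is at most $10\,\Pi_R^{1/2}$. Together with (4) this gives $[R]_I\le C\Pi_R^{1/2}$. Multiplying the two bounds ends the proof. ∎

We call the intervals $[i/K,(i+1)/K]$, $i\in\mathbb Z$, the *cells of level $K$*.

**Lemma 3.** *Let $1\le K\le N$ be real numbers, and let $g$ be an even $C^1$ multiplier supported in an interval of length $2$. Then, summing over the cells of level $K$,*
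$$\|g\|_*\le C\log\frac{eN}K\,\Big(\sum_I[g]_I^2\Big)^{1/2}.$$

*Proof.* Let $a^2=\sum_I[g]_I^2$. After a dilation, which translates the cells, the support lies in $1\le y\le3$. It suffices to treat the restriction $g_+$ of $g$ to $\xi>0$. Let $\kappa$ be its inverse Fourier transform.

We have $\|g_+\|_2^2\le Ca^2/K$, so $\int_{|x|\le K}|\kappa|\le Ca$.

Let $0<t\le1/(4K)$. If $\xi\ge1$ and $\log\xi\in I$, then $\log(\xi+t)$ lies in $I$ or in the next cell $I^+$. Put $\alpha=[g]_I+[g]_{I^+}$. For such $\xi$, the function $|g_+(\xi+t)-g_+(\xi)|$ is at most $\min(1,Nt)\,\alpha$, and its integral in $\xi$ is at most $t\alpha$. Hence
$$\int|g_+(\xi+t)-g_+(\xi)|^2d\xi\le Ct\min(1,Nt)\,a^2.$$
Given $T\ge K$, take $t=1/(4T)$. Then $|e^{2\pi ixt}-1|^2\ge2$ for $T\le|x|\le2T$. Plancherel's theorem and the Cauchy–Schwarz inequality give
$$\int_{T\le|x|\le2T}|\kappa|\le Ca\min(1,N/T)^{1/2}.$$
Summing over $T=2^iK$, $i\ge0$, proves the lemma. ∎

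The case $N=K$ is a form of the Carlson–Beurling inequality [2]. If $g$ is supported in an interval $J$ with $|J|\le2$, then for every $K\ge1$
$$\|g\|_*\le C(1+K|J|)^{1/2}\sup\big(|g|+|g'|/K\big). \tag{6}$$

**Lemma 4.** *Let $1\le L\le N$, $K=\sqrt{NL}$ and $|I|\le1/K$. Put $x_{k,I}=\pi_{k,I}\Pi_{k-1,I}^{1/2}$. Put $\varepsilon_{k,I}=\pi_{k,I}^{1/4}$ if $L<N$ and $\pi_{k,I}<e^{-L}$, and $\varepsilon_{k,I}=0$ otherwise. Then*
$$\sum_kx_{k,I}\le2,\qquad [m_k]_I\le C\big(x_{k,I}+\varepsilon_{k,I}\,x_{k,I}^{1/2}\big).$$

*Proof.* We drop the index $I$. The first claim follows from $\Pi_{k-1}^{1/2}-\Pi_k^{1/2}\ge x_k/2$.

Let $U=\max_Iu_k=-\log\pi_k$. By (3),
$$\int_I|u_k'|\le\Delta:=C\min(N,\sqrt{NU})/K,\qquad\text{so}\qquad [p_k]_I\le C(1+\Delta)e^{\Delta}\pi_k.$$
If $L=N$ or $U\le L$, then $\Delta\le C$ and $[p_k]_I\le C\pi_k$. Otherwise $\Delta\le C\sqrt U$, and $[p_k]_I\le C\pi_k^{3/4}$. Multiply by the bound $[P_{k-1}]_I\le C\Pi_{k-1}^{1/2}$ of Lemma 2, and use $\Pi_{k-1}\le1$. ∎

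Finally, fix a smooth function $\chi\ge0$ supported in $[-\frac34,\frac34]$ with $\sum_j\chi(y-j)=1$. Then $\chi=1$ on $[-\frac14,\frac14]$. Fix also a smooth $\widetilde\chi$ supported in $[-1,1]$ and equal to $1$ on $[-\frac34,\frac34]$. We write
$$\chi_{K,j}=\chi(Ky-j),\qquad\widetilde\chi_{K,j}=\widetilde\chi(Ky-j).$$
By (6), $\|\chi_{K,j}\|_*\le C$ for all $K\ge1$.

### 2.2 IF inner loop convergence for bounded signals

**Theorem 1.** *Let $s\in L^\infty(\mathbb R)$, $\delta>0$ and $\tau=2+\|s\|_\infty/\delta$. Stop the $k$-th inner loop at the first $m\ge1$ such that*
$$\|(I-W_{l_k})^{m+1}r_{k-1}-(I-W_{l_k})^mr_{k-1}\|_\infty<\delta.$$
*Then, whatever the lengths, $N_k\le C\tau^2\log^2\tau$ for all $k$.*

*Proof.* Suppose that $N_j\le N$ for $j<k$. For $m=N$, the difference above is $-(qP_{k-1})(D)s$, where $q=(1-e^{-v})e^{-Nv}$ is evaluated at $z=y+\log l_k$. By Lemma 1,
$$|q|+\frac{|q'|}N\le\frac{Nv+|v'|(1+Nv)}{N}\,e^{-Nv}\le\frac CN\sqrt{Nv}\,e^{-Nv/2}\le\frac CN\min\big(e^{z/2},1,\sqrt Ne^{-z}\big).$$
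By (4), the same bound holds for $qP_{k-1}$. Apply (6) with $K=N$ to each $qP_{k-1}\chi_{1,i}$ and sum over $i\in\mathbb Z$. This gives $\|qP_{k-1}\|_*\le C\lambda/\sqrt N$.

Choose $N\le C\tau^2\log^2\tau$ so that this bound, multiplied by $\|s\|_\infty$, is less than $\delta$. Then $N_k\le N$, and the claim follows by induction. ∎

### 2.3 IF outer loop: the number of significant IMFs

For $\rho\ge1$ define
$$L=\min\{N,\ 8\log(e\rho\lambda)\},\qquad\Phi(N,\rho)=\sqrt{NL}\,\log\frac{eN}L. \tag{7}$$
We always have $\Phi\le CN$, and $\Phi=N$ when $\rho\ge e^N$. For fixed $\rho$ and large $N$, $\Phi$ has order $\sqrt{N\log\log N}\,\log N$.

In this subsection we abbreviate
$$K=\sqrt{NL},\qquad G=\log(eN/K),\qquad\Lambda=\log(B/b).$$
Thus $KG\asymp\Phi$ and $1\le G\le\lambda$.

**Theorem 2.** *Let $s\in L^\infty(\mathbb R)$ have spectrum in $0<b\le|\xi|\le B$, and let $\|s\|_\infty\le\rho\eta$ with $\rho\ge1$. Then every $N$-run satisfies*
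$$M(\eta)\le C\,\rho\,\Big(1+\log\frac Bb\Big)\,\Phi(N,\rho).$$

*Proof.* Let $\mathcal O$ be the set of integers $i$ for which the support of $\chi_{1,i}$ meets the band. Then $|\mathcal O|\le\Lambda+3$ and $s=\sum_{i\in\mathcal O}\chi_{1,i}(D)s$.

For each $i$, consider the cells of level $K$ that meet the support of $\chi_{1,i}$. There are at most $4K$ of them. Let $x_{k,i}$ be the sum of the $x_{k,I}$, and $\varepsilon_{k,i}$ the maximum of the $\varepsilon_{k,I}$, over these cells. Put $X_k=\sum_{i\in\mathcal O}x_{k,i}$. Lemmas 3 and 4 give
$$\|m_k\chi_{1,i}\|_*\le CG\big(x_{k,i}+\varepsilon_{k,i}\,x_{k,i}^{1/2}\big),\qquad\sum_kX_k\le8K(\Lambda+3). \tag{8}$$

We claim that
$$\sum_i\varepsilon_{k,i}^2\le\frac{C}{\rho G}. \tag{9}$$
If $L=N$, the sum vanishes. Otherwise put $z=i+\log l_k$. By the definition of $\varepsilon_{k,I}$ and Lemma 1(b),
$$\varepsilon_{k,i}^2\le\min(e^{-L/2},Ce^z).$$
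Also $\varepsilon_{k,i}=0$ for $z\ge\frac12\log N+C$, because then $u_k\le1\le L$ on the relevant cells. Hence the sum is at most
$$Ce^{-L/2}(L+\lambda)\le C\lambda e^{-L/4}=C\lambda(e\rho\lambda)^{-2},$$
and (9) follows.

Put $Y_k=\rho GX_k$. Summing (8) over $i\in\mathcal O$, and using (9) with the Cauchy–Schwarz inequality, we find
$$\|\mathrm{IMF}_k\|_\infty\le C\rho\eta\,G\Big(X_k+\sqrt{X_k/(\rho G)}\Big)=C\eta\big(Y_k+\sqrt{Y_k}\big).$$
So every significant IMF has $Y_k\ge c$. Therefore $M(\eta)\le C\sum_kY_k\le C\rho GK(\Lambda+3)$. ∎

Unlike (1), this bound does not grow with the duration of the signal. We now show that its order cannot be lowered.

#### 2.3.1 Sharpness

For an integer $n\ge3$ let $K_n=\sqrt{N\min(N,\log n)}$. Call $n$ *large* if $\log n\ge N\max(1,v(z_0-1))$. In that case $K_n=N$.

**Lemma 5.** *Let $n\ge3$ and $y_0\in\mathbb R$. Assume that $n$ is large or that $h$ has a regular main lobe. Then there is a length $l$ such that $p(y)=e^{-Nv(y+\log l)}$ has the following properties. For $y\le y_0$, $d=K_n(y_0-y)$ and $0\le i\le n$,*
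$$np\le e^{-cd},\qquad|\log(np)|\le C(d+d^2),\qquad|(\log p)'|\le CK_n(1+d), \tag{10}$$
$$|\log(1-p)^i|+K_n^{-1}\big|(\log(1-p)^i)'\big|\le Ce^{-cd}. \tag{11}$$
*If $n$ is large, then also $np\ge e^{N(y-y_0)}$ for $y_0\le y\le y_0+1$.*

*Proof.* Choose $z_n$ with $Nv(z_n)=\log n$. Take $z_n\le z_0-1$ if $n$ is large, and $z_n<\log t_1$ otherwise. Put $l=e^{z_n-y_0}$ and $u=-\log p$, so that $np(y_0)=1$.

For $y\le y_0$, Lemma 1(c) or (d) gives $u\ge\log n$ and $-u'\ge cK_n$. By (3) and $N\le K_n^2$,
$$\sqrt{Nu}\le\sqrt{N\log n}+CK_nd,$$
and hence $|u'|\le CK_n(1+d)$. Integrating from $y_0$ gives (10). Since $p\le\frac13$ for $y\le y_0$, (11) follows from (10) after decreasing $c$. The last claim follows from Lemma 1(c). ∎

We denote by $\mathcal B(n,y_0)$ the block of $n$ consecutive outer steps that use this length and $N$ inner iterations each.

**Theorem 3.** *There is $\rho_0=\rho_0(h)$ with the following property. Let $B\ge8b>0$, $N\ge1$ and $\eta>0$. Assume either that $h$ has a regular main lobe and $\rho\ge\rho_0$, or that $\rho\ge\rho_0^N$. Then there are a real Schwartz function $s$, with spectrum in $b\le|\xi|\le B$ and $\|s\|_\infty\le\rho\eta$, and a finite run with all $N_k=N$, such that*
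$$M(\eta)\ge c\,\rho\,\Big(1+\log\frac Bb\Big)\,\Phi(N,\rho).$$
*Every remainder in this run has at least two extrema.*

*Proof.* **Step 1: parameters.** Let $n=\lfloor\theta\rho G\rfloor$, where the constant $\theta\in(0,1]$ is fixed in Step 4. Choose $\rho_0\ge e$, depending on $\theta$, so that $n\ge\max(3,\sqrt{\rho G})$, and so that $n$ is large when $\rho\ge\rho_0^N$.

We claim that $K_n\asymp K$, with constants independent of $\theta$. Since $n\le\rho\lambda$, we have $K_n\le K$. For the converse it suffices to show that $L\le C\log(\rho G)$.

- If $L\le\sqrt N$, then $G\ge\lambda/4$, and the inequality follows from (7).
- If $L>\sqrt N$, then $8\log(e\lambda)\le L/2+C$, and (7) gives $L\le C\log\rho$.

**Step 2: the run.** After a dilation, $\log b=1/K$. Consider the even integers $j$ for which
$$J_j=[(j-1)/K,\ (j+1)/K]\subset[\log b,\log B].$$
There are $\lfloor K\Lambda/2\rfloor\ge K\Lambda/4$ of them, since $\Lambda\ge2$. Fix a large integer $n'$. For each such $j$, in decreasing order, run first $\mathcal B(n',j/K)$ and then $\mathcal B(n,(j+1)/K)$. Let $E_j=(1-p)^{n'}$ be the factor that the first of these two blocks contributes to the remainder.

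Let $k$ be a step of the second block for $j$, and write $m_k=E_ja_k$. We claim that
$$|\log(na_k)|+|(\log a_k)'|/K\le C\quad\text{on }J_j. \tag{12}$$
We estimate the contribution of each factor of $a_k$ to the left side.

- The factor $p_k$, together with $n$, contributes at most $C$, by (10).
- The steps already made in the second block for $j'\ge j$ contribute at most $Ce^{-c(j'-j)}$, by (11).
- The first block for $j'\ge j+2$ contributes at most $C(N/K)e^{-c(N/K)(j'-j-1)}$, again by (11).

Since $N/K\ge1$, these contributions have a bounded sum, and (12) follows. By (6) we get $\|\widetilde\chi_{K,j}/a_k\|_*\le Cn$. Hence, for every bounded $f$,
$$\|(E_j\chi_{K,j})(D)f\|_\infty\le Cn\,\|(m_k\chi_{K,j})(D)f\|_\infty. \tag{13}$$

**Step 3: a Lebesgue constant.** We show that $g=E_j\chi_{K,j}$ satisfies $\|g\|_*\ge cG$. Dilate so that $y=j/K$ corresponds to $\xi=1$, and regard $g$ as a function of $\xi$. First,
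$$\|g\|_*\ge g(1)=(1-1/n')^{n'}\ge\tfrac14.$$
Next let $C_1/N\le t\le1/(8K)$, with $C_1$ a sufficiently large constant. Then $\chi_{K,j}=1$ at $\xi=1\pm t$, and Lemma 5 gives $g(1-t)\ge\frac34$ and $g(1+t)\le\frac14$.

We now use Fejér's classical argument. The integrals $\int_\alpha^\beta\sin(xt)\,dt/t$ are uniformly bounded. So, writing $g$ as a Fourier integral, we obtain for $N/K>8C_1$
$$\frac12\log\frac N{8C_1K}\le\int_{C_1/N}^{1/(8K)}\frac{g(1-t)-g(1+t)}t\,dt\le C\|g\|_*.$$
The two lower bounds together give $\|g\|_*\ge cG$.

**Step 4: the signal.** Let $f_j$ be the sign of the kernel of $E_j\chi_{K,j}$, truncated to a long interval. The kernel is real and even, so Step 3 gives $\|(E_j\chi_{K,j})(D)f_j\|_\infty\ge cG$.

The function $s_j=\chi_{K,j}(D)f_j$ is real and Schwartz, has spectrum in the band, and satisfies $\|s_j\|_\infty\le C_2$. By (13), $\|m_k(D)s_j\|_\infty\ge cG/n$ for each of the $n$ steps $k$ of the second block for $j$. Put
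$$s=\frac{\rho\eta}{2C_2}\sum_js_j(\cdot-x_j).$$
Only finitely many functions $s_j$ and $m_k(D)s_j$ are involved, and all of them vanish at infinity. If the points $x_j$ are far enough apart, then $\|s\|_\infty\le\rho\eta$, and every step $k$ of every second block satisfies
$$\|\mathrm{IMF}_k\|_\infty\ge c_3\rho\eta G/n\ge c_3\eta/\theta.$$
Here $c_3$ does not depend on $\theta$. Taking $\theta=\min(1,c_3/2)$ gives
$$M(\eta)\ge nK\Lambda/4\ge c\rho GK(1+\Lambda).$$

Finally, $P_k$ has only isolated zeros. So each remainder is a nonzero Schwartz function of integral zero, and it has both a maximum and a minimum. ∎

These signals have smooth, compactly supported Fourier transforms. Theorem 2 is therefore sharp even within the class of signals considered in [6].

### 2.4 IF outer loop without band limits

For $s\in L^\infty(\mathbb R)$ define
$$\|s\|_{(N)}=\sum_{j\in\mathbb Z}\|\chi_{N,j}(D)s\|_\infty\in[0,\infty].$$
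Let $M^*(s,\eta)$ be the supremum of $M(\eta)$ over all $N$-runs.

**Theorem 4.** *For every $s\in L^\infty(\mathbb R)$ and every $N$-run,*
$$\sum_k\|\mathrm{IMF}_k\|_\infty\le C\|s\|_{(N)}. \tag{14}$$
*Moreover,*
$$c\|s\|_{(N)}\le\liminf_{\eta\to0}\eta M^*(s,\eta)\le\sup_{\eta>0}\eta M^*(s,\eta)\le C\|s\|_{(N)}.$$

*Proof.* Put $s_j=\chi_{N,j}(D)s$. To prove (14) we may assume $\|s\|_{(N)}<\infty$. Then $s-\sum_js_j$ is bounded and has spectrum in $\{0\}$. It is therefore a constant, and $m_k(D)$ annihilates it.

The support of $\widetilde\chi_{N,j}$ meets at most four cells of level $N$. Lemmas 3 and 4 with $K=L=N$ give
$$\sum_k\|m_k\widetilde\chi_{N,j}\|_*\le C.$$
Since $m_k(D)s_j=(m_k\widetilde\chi_{N,j})(D)s_j$, this proves (14), and with it the upper bound for $M^*$.

For the lower bound, fix a finite set of indices $j$ with $s_j\ne0$. Let $n_j=\lfloor\theta\|s_j\|_\infty/\eta\rfloor$. These integers are large when $\eta$ is small. Run the blocks $\mathcal B(n_j,(j+1)/N)$ in decreasing order of $j$.

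For a step $k$ of block $j$, (10) and (11) give, as in (12),
$$|\log(n_jm_k)|+|(\log m_k)'|/N\le C\quad\text{on }[(j-1)/N,(j+1)/N].$$
Hence, by (6),
$$\|s_j\|_\infty\le\|\chi_{N,j}/m_k\|_*\|\mathrm{IMF}_k\|_\infty\le C_4n_j\|\mathrm{IMF}_k\|_\infty.$$
With $\theta=1/(2C_4)$ all these IMFs are significant. So the lower limit is at least $\theta\sum_j\|s_j\|_\infty$, for every finite set of indices. ∎

Since $\|s\|_{(N)}\le\|\widehat s\|_1$, Theorem 4 contains (1) up to a constant. It also identifies, signal by signal, the norm that governs the worst case as $\eta\to0$.

For band-limited signals, finiteness does not need bounded variation. The next statement thus covers all the filters and signals of [6, Theorem 3].

**Corollary 1.** *Let $h$ be any filter, and let $s\in L^\infty(\mathbb R)$ have spectrum in $0<b\le|\xi|\le B$. Then every $N$-run satisfies*
$$\sum_k\|\mathrm{IMF}_k\|_\infty\le C(h,N,b,B)\,\|s\|_\infty.$$

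*Proof.* Let $\mathcal X$ be the space of bounded functions with spectrum in the band. Choose a Schwartz function $\psi$ with $\widehat\psi=1$ near the band and $\widehat\psi(0)=0$. Then $\|w_l*\psi\|_1\to0$ as $l\to\infty$. So there is $l_*$ such that $I-(I-W_l)^m$ has norm at most $\frac12$ on $\mathcal X$ whenever $l>l_*$ and $1\le m\le N$. Call a step *long* if $l_k>l_*$, and *short* otherwise.

The short steps alone form a run. Near the band they involve only values of $z$ that are bounded above. On such a range Lemma 1(a) holds for every filter, with constants depending on the range. The proof of (14) therefore applies to this run. The sum of the norms of its IMFs, and the norm of each of its remainders, are at most $C(h,N,b,B)\|s\|_\infty$.

All the operators commute, so reinserting the long steps can only decrease the norms of the short IMFs. The $i$-th long IMF has norm at most $3\cdot2^{-i}$ times that of a remainder of the short run. Summing gives the claim. ∎

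To reach all bounded signals we need a stability estimate.

**Proposition 1.** *In every $N$-run, $\|P_k\|_*\le C\sqrt N\log(eN)$ for all $k$.*

*Proof.* Let $k\ge1$, $S=\sum_{j\le k}p_j$ and $y_1=z_0-\log\max_{j\le k}l_j$. By Lemma 1(c), $S'\ge S$ on $(-\infty,y_1]$. Let $y_*$ be the largest $y\le y_1$ with $S(y)\le1$. Then:

- for $y\le y_*$, we have $1-P_k\le S\le e^{y-y_*}$;
- for $y_*<y\le y_1$, we have $P_k\le e^{-S}\le e^{y_*-y}$;
- for $y\ge y_1$, the factor with the longest filter and Lemma 1(b) give $P_k\le CNe^{-2(y-y_1)}$.

For $\xi\neq0$ write
$$P_k=\Big(1-\sum_{i\ge y_*}\chi_{1,i}\Big)+\sum_{i\ge y_*}P_k\chi_{1,i}-\sum_{i<y_*}(1-P_k)\chi_{1,i}.$$
The first term is a dilate of a fixed smooth, compactly supported function of $\xi$. By (4) and (6), each remaining term has norm at most $C\sqrt N$ times the supremum of $\sqrt{P_k}$, respectively $\sqrt{1-P_k}$, on the support of $\chi_{1,i}$. By the three estimates above, these suprema have sum at most $C\lambda$. ∎

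Let $A_Ts(x)=\frac1{2T}\int_{x-T}^{x+T}s$. We say that $s$ has a *uniform mean* if $A_Ts$ converges uniformly to a constant as $T\to\infty$. This is the continuous form of Lorentz's almost convergence [12]. It holds, for example, for almost periodic signals and for bounded signals in $L^p$, $1\le p<\infty$.

**Theorem 5.** *Let $s\in L^\infty(\mathbb R)$ and $N\ge1$. The following are equivalent.*

1. *The signal $s$ has a uniform mean.*
2. *In every infinite $N$-run, the series $\sum_k\mathrm{IMF}_k$ converges uniformly.*
3. *In every $N$-run, $M(\eta)<\infty$ for all $\eta>0$.*

*Proof.* **1 ⇒ 2.** Constants do not affect the IMFs, so assume that the mean is zero. The remainder $r_1$ is the convolution of $s$ with an integrable kernel. It is thus uniformly continuous and has uniform mean zero.

Let $\widehat\psi$ be even, smooth, compactly supported and equal to $1$ near $0$, and put $\psi_a=a\psi(a\,\cdot)$. Then $\psi_B*r_1\to r_1$ uniformly as $B\to\infty$. Also $\psi_b*r_1\to0$ uniformly as $b\to0$, because
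$$\|\psi_b*r_1\|_\infty\le\|\psi\|_1\|A_Tr_1\|_\infty+\|\psi_b-A_T\psi_b\|_1\|r_1\|_\infty$$
and the last term tends to zero for each fixed $T$.

So $r_1$ is a uniform limit of functions $f$ with compact spectrum avoiding $0$. Apply the steps $k\ge2$ of the run to such an $f$. By (14), its remainders converge uniformly. By Proposition 1, they differ from the $r_k$ by at most $C\sqrt N\lambda\|r_1-f\|_\infty$. Hence $(r_k)$ is a Cauchy sequence in $L^\infty$.

**2 ⇒ 3** is immediate.

**3 ⇒ 1.** Let $\beta$ be the infimum of $\sup(\varphi*s)-\inf(\varphi*s)$ over all probability densities $\varphi$.

Suppose that $\beta>0$, and take $N_k=1$ for all $k$. Each remainder $r=r_k$ with $k\ge1$ has the form $\varphi*s$. So there are points with $r(x)-r(x')>3\beta/4$. As $l\to\infty$, $W_lr(x)-W_lr(x')\to0$. A sufficiently large $l_{k+1}$ therefore gives $\|\mathrm{IMF}_{k+1}\|_\infty>\beta/4$. Repeating this at every step contradicts statement 3.

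Hence $\beta=0$. For each $\epsilon>0$ there are a density $\varphi$ and a constant $a_\epsilon$ with $\|\varphi*s-a_\epsilon\|_\infty\le\epsilon$. Since $\|A_Ts-A_T(\varphi*s)\|_\infty\to0$ as $T\to\infty$, we get
$$\limsup_{T\to\infty}\|A_Ts-a_\epsilon\|_\infty\le\epsilon.$$
Thus the $a_\epsilon$ converge as $\epsilon\to0$, and their limit is a uniform mean of $s$. ∎

Theorem 5 concerns runs, which ignore the test on the extrema. That test does not restore finiteness in general. For $s(x)=\sin\log(1+|x|)$, every $\varphi*s-s$ vanishes at infinity. So $\beta=2$, and every remainder in the construction above has infinitely many extrema.

## 3 IF algorithm in the discrete setting

Let $s\in\mathbb R^n$, $n\ge2$, be extended periodically to $\mathbb Z$. At step $k$ the algorithm now convolves with $h_k*h_k$, where $h_k$ is a sequence on $\mathbb Z$.

**Definition 3.** Let $V\ge1$. A *$V$-admissible filter* of integer length $l\ge1$ is a nonnegative even sequence $h(q)$ of sum one, nonincreasing in $|q|$, supported in $|q|\le l$, with $h(0)\le\min(\frac12,V/l)$.

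The uniform weights on $\{-l,\dots,l\}$ are $1$-admissible for every $l$. They produce the discrete triangular filters.

**Theorem 6.** *Let $\|s\|_\infty\le\rho\eta$ with $\rho\ge1$. Assume that all the $h_k$ are $V$-admissible and that $1\le N_k\le N$. Then, for arbitrary lengths,*
$$M(\eta)\le C_V\,\rho\,\Phi(N,\rho)\log n.$$

*Proof.* In this proof the constants depend on $V$. For an admissible filter put $H=\sum_qh(q)e^{-2\pi iq\xi}$ and $t=l\xi$. We first check (2) for $0<\xi\le\frac34$.

For $\alpha=0,1,2$, the sequence $q^\alpha h(q)$ has total variation at most $Cl^{\alpha-1}$. Summation by parts gives $|\partial_\xi^\alpha H|\le Cl^\alpha/(1+t)$. Since $H$ is even, also $|\partial_\xi H|\le Cl^2\xi$. This yields all the upper bounds in (2).

For the lower bound, write $h$ as a convex combination, with weights $a_j$, of the uniform distributions on $\{-j,\dots,j\}$. Then $h(0)=\sum_ja_j/(2j+1)$. So the indices with $2j+1\ge3/(4h(0))$ carry weight at least $\frac14$. They satisfy $j\ge\max(1,l/(4V))$. For $j\ge1$ and $0<\xi\le\frac34$, the Dirichlet kernel obeys
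$$1-\left|\frac{\sin((2j+1)\pi\xi)}{(2j+1)\sin\pi\xi}\right|\ge c\min(1,j^2\xi^2).$$
Hence $1-H^2\ge c\min(1,t^2)$. It follows that Lemma 1(a),(b), and with them Lemmas 2 and 4, hold in the range $|\xi|\le\frac34$.

Now choose a real Schwartz function $\varphi$ such that $\widehat\varphi$ is supported in $[-0.6,0.6]$ and $\sum_q\widehat\varphi(\xi+q)=1$. Then $\varphi(0)=1$, and $\varphi$ vanishes at the other integers. Let $\bar s$ be the mean of $s$, and put
$$\widetilde s(x)=\sum_{q\in\mathbb Z}(s_q-\bar s)\,\varphi(x-q).$$
This function interpolates $s-\bar s$, satisfies $\|\widetilde s\|_\infty\le C\|s\|_\infty$, and has spectrum in $1/n\le|\xi|\le0.6$. The discrete IMFs are the samples of $m_k(D)\widetilde s$.

Repeat the proof of Theorem 2 for $\widetilde s$, with two changes. Multiply each $\chi_{1,i}$ by a fixed smooth cutoff equal to $1$ for $|\xi|\le0.65$ and to $0$ for $|\xi|\ge0.7$, and truncate the cells at $|\xi|=\frac34$. Since $\Phi(N,C\rho)\le C'\Phi(N,\rho)$, the claim follows. ∎

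For fixed $N$, the worst-case factor $\sqrt n$ given by (1) is thus replaced by $\log n$. With the relative stopping criterion of [3] one can take $N=\lceil1/(e\delta)\rceil$, which does not depend on $n$.

## 4 A spectral choice of the filter length

The factor $\rho$ in Theorem 3 comes from lengths that remove only a small fraction of an oscillation at each step. Lengths tuned to the spectrum of the remainder, in the spirit of [6], do much better.

Assume that $\widehat h$ has a positive zero $t_1$. Put $K=\sqrt N$ and $J=3\sqrt N\,(1+\log(B/b))$. Call an integer $j$ *active* for $r$ if $\|\chi_{K,j}(D)r\|_\infty>\eta/J$. The rule is the following: while $r_{k-1}$ has an active index, pick one, for instance the largest, and set $l_k=t_1e^{-j/K}$.

**Theorem 7.** *Let $s$ be as in Theorem 2, and let $1\le N_k\le N$. The rule above halts after at most $CJ\log(e\rho J)$ outer steps. The final remainder satisfies $\|r\|_\infty\le\eta$.*

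*Proof.* At most $J$ of the functions $\chi_{K,j}$ have support meeting the band. Only their indices can be active. If none is active, summing over them gives $\|r\|_\infty\le\eta$.

When $j$ is picked at step $k$, the function $u_k$ vanishes at $y=j/K$. By (3), $\pi_{k,I}\ge c$ on each of the boundedly many cells of level $K$ that meet the support of $\chi_{K,j}$. Suppose that $j$ has been picked $i$ times in the first $k$ steps. Lemmas 2 and 3 then give
$$\|P_k\chi_{K,j}\|_*\le C\lambda(1-c)^{i/2}.$$
So $j$ can still be active only if $C\lambda\rho(1-c)^{i/2}>1/J$. Since $\lambda\le J$, each index is picked at most $C\log(e\rho J)$ times. ∎

This theorem counts all the IMFs, not only the significant ones.

## 5 Conclusions and Outlook

For filters of bounded variation and inner loops of at most $N$ steps, we have bounded the number of significant IMFs of a band-limited signal by a constant times $\rho\,(1+\log(B/b))\,\Phi(N,\rho)$. This order is exact for filters with a regular main lobe when $B\ge8b$ and $\rho\ge\rho_0$. Without band limits, finiteness for all runs is equivalent to the existence of a uniform mean.

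Several questions remain. The upper bounds hold for every rule for the lengths, but the lower bounds use specially chosen lengths and a fixed number of inner iterations. We do not know the worst case for the rule of [11], which is based on the number of extrema, nor whether that rule always reaches a trend. We have not shown that the discrete bound is sharp. Finally, our proofs rely on translation invariance, so they do not cover non-periodic boundary conditions or the Adaptive Local Iterative Filtering of [4].

## References

[1] P. Barbe, A. Cicone, W. S. Li, and H. Zhou. Time-frequency representation of nonstationary signals: the IMFogram. arXiv:2011.14209, 2020.

[2] P. Brenner, V. Thomée, and L. B. Wahlbin. *Besov Spaces and Applications to Difference Methods for Initial Value Problems*. Lecture Notes in Mathematics 434, Springer, 1975.

[3] A. Cicone, W. S. Li, and H. Zhou. New theoretical insights in the decomposition and time-frequency representation of nonstationary signals: the IMFogram algorithm. *Appl. Comput. Harmon. Anal.*, 71:101634, 2024. Numbering as in arXiv:2205.15702.

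[4] A. Cicone, J. Liu, and H. Zhou. Adaptive local iterative filtering for signal decomposition and instantaneous frequency analysis. *Appl. Comput. Harmon. Anal.*, 41(2):384–411, 2016.

[5] A. Cicone, S. Serra-Capizzano, and H. Zhou. One or two frequencies? The Iterative Filtering answers. arXiv:2111.11741, 2021.

[6] A. Cicone and H. Zhou. Numerical analysis for iterative filtering with new efficient implementations based on FFT. *Numer. Math.*, 147:1–28, 2021. Numbering as in arXiv:1802.01359.

[7] P. Flandrin, G. Rilling, and P. Gonçalves. Empirical mode decomposition as a filter bank. *IEEE Signal Process. Lett.*, 11(2):112–114, 2004.

[8] C. Huang, L. Yang, and Y. Wang. Convergence of a convolution-filtering-based algorithm for empirical mode decomposition. *Adv. Adapt. Data Anal.*, 1(4):561–571, 2009.

[9] N. E. Huang et al. The empirical mode decomposition and the Hilbert spectrum for nonlinear and non-stationary time series analysis. *Proc. R. Soc. Lond. A*, 454:903–995, 1998.

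[10] Y. Katznelson. *An Introduction to Harmonic Analysis*. Third edition, Cambridge University Press, 2004.

[11] L. Lin, Y. Wang, and H. Zhou. Iterative filtering as an alternative algorithm for empirical mode decomposition. *Adv. Adapt. Data Anal.*, 1(4):543–560, 2009.

[12] G. G. Lorentz. A contribution to the theory of divergent sequences. *Acta Math.*, 80:167–190, 1948.

[13] V. Thomée. Stability of difference schemes in the maximum-norm. *J. Differential Equations*, 1:273–292, 1965.

[14] Y. Wang and Z. Zhou. On the convergence of iterative filtering empirical mode decomposition. In *Excursions in Harmonic Analysis, Volume 2*, pages 157–172. Springer, 2013.

[15] R. Zamir. A proof of the Fisher information inequality via a data processing argument. *IEEE Trans. Inform. Theory*, 44(3):1246–1250, 1998.
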